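# When Continuity Forces Chaining: A Sharp Threshold for Ordinal Cluster Methods in a Planted Partition Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical cluster methods that are continuous, monotone equivariant and label free are studied on $n$ objects, with a fixed number of equally likely planted classes, a bounded gap $\mu$, and independent logistic noise. Below an explicit signal threshold every such method chains: two clusters of linear size coexist on a set of levels of expected length only $O(1/n)+o(\mu)$. Above the threshold, at levels where the link probability is at most $1/2$, a suitably tuned method of the same kind recovers almost all of every class. Neither continuity nor monotone equivariance imposes this threshold by itself.

# 1 Introduction

The standard objection to single-linkage clustering is that it *chains*. A few intermediate objects tie distinct groups together, so that one sees a single large cluster that gradually absorbs everything. Jardine and Sibson [12] defended the method on axiomatic grounds, with continuity among their axioms. Their critics [20] preferred to give up the axioms.

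Janowitz [11] revisited this dispute. He showed that the characterization of single linkage needs only idempotence and isotonicity, and he proposed replacing continuity by *order continuity* when the data are ordinal. This leaves open the practical question behind the dispute. Suppose we drop idempotence, optimality and preservation of clusters, and ask only for a method that is continuous, ordinal (monotone equivariant) and label free. There are a great many such methods. Must they chain too?

We answer this in a planted partition model. Each of $n$ objects falls at random into one of $r$ classes, with $r$ fixed. The logarithm of each dissimilarity is an independent logistic variable, increased by a bounded gap $\mu$ if the two objects are in different classes. At level $h$, a pair is then linked with some probability $p$ within a class and $q$ between classes. Put

$$D(h)=\frac nr\left(p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\right),\qquad D^*=\log\max\{n,\mu^{-4}\}.$$

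Our main result is that $D^*$ is the chaining threshold.

* For *every* continuous, monotone equivariant, label free method, the levels with $D(h)\le(1-\varepsilon)D^*$ that show two clusters of linear size have expected total length $O(1/n+\mu n^{-\varepsilon/8})$ (Theorem 4.3). This is negligible compared with the gap once $n\mu\to\infty$. The method may know all the parameters and use unlimited computation.
* If $D(h)\ge(1+\varepsilon)D^*$ and $p\le 1/2$, an explicit method of this kind, tuned to the parameters, recovers all but $o(n)$ members of every class. With high probability it does so on an interval of levels of length proportional to $\mu$ (Theorem 5.4).

For the hierarchy as a whole the threshold is $n\mu^2=16r\log n$. If either continuity or monotone equivariance is dropped, or if continuity is replaced by order continuity, then $n\mu^2\to\infty$ is enough. For $p\le1/2$ we also locate the threshold for recovering the classes without error.

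Earlier negative results on chaining concern particular algorithms or families of them. Hartigan [8] used percolation to show that single linkage is inconsistent in dimensions above one. Martínez-Pérez [15] showed that, exotic cases aside, adding an unchaining condition to a linkage algorithm destroys the Gromov–Hausdorff stability studied by Carlsson and Mémoli [4].

Each level of our data is a stochastic block model, for which unrestricted recovery is well understood [1], [13], [16]. Moitra, Perry and Wein [18] showed that robustness against a monotone adversary moves the recovery threshold. Their adversary adds links within classes and deletes links between them, which is not the monotonicity that arises here. Finally, our results include a uniqueness theorem for the giant cluster. For connected components such theorems are in [2] and [5]. From [2] we borrow the idea of playing the bounded number of mergers of large clusters against a bound on pivotal edges. Our clusters need not be connected, however, and an edge between two of them need not merge them.

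Section 2 contains background material. Sections 3 and 4 treat two different causes of chaining, one for each term in $D^*$. Section 5 constructs methods that avoid both, and Section 6 returns to order continuity.

# 2 Background Material

Let $P$ be a set of $n$ objects. A *dissimilarity coefficient* (DC) is a symmetric map $d:P\times P\to[0,\infty)$ that vanishes on the diagonal. Its *threshold graph* $Td(t)$ has as edges the pairs of distinct objects with $d(x,y)\le t$. The DC is an *ultrametric* if each relation $d(x,y)\le t$ is an equivalence relation. A *cluster method* $F$ maps DCs to ultrametrics. We consider three conditions.

**(C)** *Continuity.* $F$ is continuous in the maximum norm.

**(M)** *Monotone equivariance.* $F(\theta d)=\theta F(d)$ for every increasing bijection $\theta$ of $[0,\infty)$.

**(L)** *Label freedom.* $F$ commutes with the permutations of $P$.

**Definition 2.1** A cluster method is *admissible* if it satisfies (C), (M) and (L). A *rule* is a map $\gamma$ from graphs on $P$ to partitions of $P$ that commutes with permutations, sends the complete graph to a single block, and is such that $\gamma(G)$ refines $\gamma(G')$ whenever $G\subseteq G'$. We write $x\sim y$ when $x,y$ lie in the same block of $\gamma(G)$.

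The next lemma is due to Janowitz [9], [10]. We include its short proof.

**Lemma 2.2** *If $F$ is admissible, there is a rule $\gamma$ such that the partition given by $F(d)$ at height $t$ is $\gamma(Td(t))$, for all $d$ and $t$. Every rule arises in this way.*

**Proof:** Let $\theta$ be continuous and nondecreasing with $\theta(0)=0$. Applying (M) to $\theta(s)+s/j$ and letting $j\to\infty$, we get $F(\theta d)=\theta F(d)$ from (C).

Let $d_G$ be $0$ on the edges of $G$ and $1$ on the other pairs of distinct objects. Choose $\theta$ to be $0$ on $[0,t]$ and $1$ at all values of $d$ and $F(d)$ above $t$. With $G=Td(t)$, we find that $F(d)(x,y)\le t$ exactly when $F(d_G)(x,y)=0$. This defines $\gamma(G)$. Nested graphs are threshold graphs of a common DC, so $\gamma$ is monotone. The other properties follow from (L) and from taking $t$ large.

Conversely, a rule defines a method satisfying (M) and (L). If $|d-d'|\le s$, then $Td(t)\subseteq Td'(t+s)$ and vice versa. Hence $|F(d)-F(d')|\le s$. ∎

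We next describe the data. Fix $r\ge2$ and $\mu_0>0$, and let $0\le\mu\le\mu_0$. The labels $\sigma_x$ are independent and uniform on $\{1,\dots,r\}$. They define the *classes* $V_1,\dots,V_r$, of expected size $m=n/r$. For distinct $x,y$ let

$$\log d(x,y)=\xi_{xy}+\mu\,\mathbf 1[\sigma_x\ne\sigma_y],$$

where the $\xi_{xy}$ are independent with distribution function $\ell(t)=1/(1+e^{-t})$. This is the proportional odds model commonly used for ordinal data [17].

The graph at *level* $h$ is $G_h=Td(e^h)$. Given $\sigma$, its edges are independent, with probability $p=\ell(h)$ within classes and $q=\ell(h-\mu)$ between them. Every pair $0<q\le p<1$ with odds ratio at most $e^{\mu_0}$ occurs in this way.

**Definition 2.3** Fix $\delta>0$. A block is *large* if it has at least $\delta n$ members. A level $h$ is *split* if $\gamma(G_h)$ has at least two large blocks. We denote this event by $\mathcal E_h$, or just $\mathcal E$.

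Fix also $0<\varepsilon\le1/2$. Throughout, $n$ is sufficiently large, and $F,\mu,h$ may depend on $n$. The letters $c,C$ denote positive constants that depend only on $r,\mu_0,\delta,\varepsilon$. The sign $\asymp$ means equality up to such constants. All estimates are uniform in $F,\mu,h$.

Write $v=p(1-p)$, $g=p-q$, and

$$K(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}.$$

Thus $D=D(h)=mK(p,q)$. When $\mu=0$ we take $D^*=\infty$.

The logarithm of $\ell'=\ell(1-\ell)$ is 1-Lipschitz. Let $e^{\pm\mu}$ stand for a factor between $e^{-\mu}$ and $e^\mu$. For $s=\ell(a)$ and $t=\ell(b)$ in $[q,p]$, Taylor's formula gives

$$s(1-s)=ve^{\pm\mu},\quad g=\mu ve^{\pm\mu},\quad K(s,t)=\frac{v(a-b)^2}{2}e^{\pm\mu}=\frac{(s-t)^2}{2v}e^{\pm\mu}.\tag{2.1}$$

In particular $K(p,q)\asymp\mu g$ and $D\asymp nv\mu^2$. Both partial derivatives of $K$ are at most $C\mu$ in absolute value on $[q,p]^2$.

Now consider any random graph whose edge indicators $A_e$ are independent with means $p_e$. Let $\partial_e\varphi$ be the value of a function $\varphi$ with $e$ present, minus its value with $e$ absent. For increasing $\varphi$ put

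$$I_e(\varphi)=\operatorname{Cov}(A_e,\varphi)=p_e(1-p_e)\,\mathrm E\,\partial_e\varphi,\qquad I(\varphi)=\sum_eI_e(\varphi).$$

We shall often use Harris's inequality, which says that increasing functions have nonnegative covariance. The following facts are standard; see [3], and [19] for the device in (2).

**Lemma 2.4** *Let $\varphi$ be increasing, and let $J$ be a set of pairs.*

(1) *If $p_e=\ell(h+c_e)$ for constants $c_e$, then $\frac{d}{dh}\mathrm E\varphi=I(\varphi)$.*

(2) *If $f$ depends only on $J$ and $|\partial_ef|\le\kappa$ for all $e$, then $|\operatorname{Cov}(f,\varphi)|\le\kappa\sum_{e\in J}I_e(\varphi)$.*

(3) *Let $R$ record the edges outside $J$. If $f$ is an indicator and $|\partial_ef|\le\partial_e\varphi$ for all $e$, then $\mathrm E\operatorname{Var}(f\mid R)\le\sum_{e\in J}I_e(\varphi)$.*

**Proof:** Part (1) is the chain rule. For (2), apply Harris's inequality to $\varphi$ and the increasing functions $\kappa\sum_{e\in J}A_e\pm f$. Part (3) is the Efron–Stein inequality, together with $(\partial_ef)^2=|\partial_ef|$. ∎

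We also need two published estimates.

**Lemma 2.5** (1) ([13], Theorem 5.2) *Let $A$ be the adjacency matrix of a graph with independent edges. If $n\max p_e\le k$ and $k\ge c\log n$, then the operator norm satisfies $\|A-\mathrm EA\|\le C\sqrt k$ with probability at least $1-1/n$.*

(2) ([6], Theorem 1.1) *Suppose $N$ indicators are functions of independent variables, and each variable is used by at most two of them. If their sum has mean $\lambda$ and $\lambda<t\le N$, then the sum is at least $t$ with probability at most $e^{-NK(t/N,\lambda/N)/2}\le(e\lambda/t)^{t/2}$.*

# 3 Chaining Through Bridges

In this section and the next, $F$ is an arbitrary admissible method with rule $\gamma$.

Think of a *bridge* as an object that is linked to two classes as strongly as their own members are. We shall see that planting a bridge tends to merge large blocks. On the other hand, when $D$ is below $\log n$ the data already contain many bridges, so that one more can make little difference.

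We first need a bounded increasing function that notices every change in $\mathcal E$. Let $\Phi=n^{-2}|\{(u,w):u\sim w\}|$. Let $N$ be the number of large blocks, and $W$ the fraction of objects that lie in them. Put

$$\Psi=\Phi+2W/\delta-N.$$

**Lemma 3.1** *We have $0\le\Psi\le1+2/\delta$ and $\partial_e\Psi\ge\partial_e\Phi+|\partial_e\mathbf 1_{\mathcal E}|$.*

**Proof:** The bounds follow from $N\le W/\delta$. Suppose that adding $e$ produces $j$ large blocks that contain no previous large block. Then $\partial_eW\ge j\delta$ and $\partial_eN\le j$. Hence

$$\partial_e(2W/\delta-N)\ge2j-\partial_eN\ge|\partial_eN|\ge|\partial_e\mathbf 1_{\mathcal E}|.\qquad∎$$

Call $\sigma$ *balanced* if every class size is within $n^{2/3}$ of $m$. This fails with probability at most $2re^{-n^{1/3}}$. Put $\delta'=\delta/(2r)$. Let $\mathcal E_{ab}$ be the event that $\mathcal E$ holds and there are two distinct blocks, one with at least $\delta'n$ members in $V_a$ and the other with at least $\delta'n$ members in $V_b$. We allow $a=b$, so that $\mathcal E=\bigcup_{a,b}\mathcal E_{ab}$.

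**Lemma 3.2** *Fix $\theta>0$, and condition on a balanced $\sigma$. Suppose that $a=b$ or $D\le(1-\varepsilon)\log n$. Then, with a constant $C_\theta$ that also depends on $\theta$,*

$$\Pr(\mathcal E_{ab})\le\theta\Pr(\mathcal E)+C_\theta\big(I(\Psi)/n+\Gamma\big).$$

*Here $\Gamma=0$ if $a=b$, and otherwise $\Gamma=\min\{\mu n^{-\varepsilon/2}I(\Psi),\,n^{-\varepsilon/4}\}+n^{-2}$.*

**Proof:** Take distinct objects $x,y,u,w$ with $x\in V_a$ and $y\in V_b$. Let $J$ consist of the pairs with exactly one end in $\{x,y\}$, and let $R$ record the edges outside $J$. Put $\varphi=\mathbf 1[u\sim w]$ and

$$s=\Pr(\mathcal E,\ x\sim u,\ y\sim w,\ u\not\sim w\mid R).$$

*Step 1. Bridges merge blocks.* Define $\Pr^*$ by raising to $p$ the probabilities of the pairs in $J$ that join $x$ to $V_b$ or $y$ to $V_a$. Given $R$, this measure stochastically dominates $\Pr$. It also dominates the image of $\Pr$ under the transposition of $x$ and $y$, which fixes $R$. By monotonicity and label freedom,

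$$\Pr{}^*(x\sim u\mid R)\ge s,\qquad \Pr{}^*(x\sim w\mid R)\ge\Pr(y\sim w\mid R)\ge s.$$

The events $x\sim u$ and $x\sim w$ are increasing, and together they imply $u\sim w$. Harris's inequality gives

$$\mathrm E^*(\varphi\mid R)\ge s^2.\tag{3.1}$$

*Step 2. Returning to the original measure.* Suppose $a\ne b$. Let

$$L_x=\prod_{z\in V_b}\Big(\frac pq\Big)^{A_{xz}}\Big(\frac{1-p}{1-q}\Big)^{1-A_{xz}},$$

and define $L_y$ in the same way with $V_a$. Put $M=n^{1-\varepsilon/2}$ and $f=\min(L_x,M)\min(L_y,M)$. This function is increasing.

Let $L'_x,L'_y$ omit the factor for the pair $xy$, which lies in $[e^{-\mu},e^\mu]$. Then $L'_xL'_y$ is the density of $\Pr^*$ with respect to $\Pr$. Under $\Pr^*$, each of $\log L'_x$ and $\log L'_y$ has mean $(1+o(1))D$ and variance at most $nv\mu^2\le CD$. By Chebyshev's inequality,

$$t:=\Pr{}^*\big(\max(L'_x,L'_y)>M\big)=o(1).$$

This event is independent of $R$. Therefore (3.1) gives

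$$\mathrm E(f\varphi\mid R)\ge e^{-2\mu}(s^2-t),\qquad\text{while}\qquad\mathrm E(f\mid R)\le e^{2\mu}.$$

If $a=b$, then $\Pr^*=\Pr$, and the same inequalities hold with $f=1$ and $t=0$. In both cases,

$$e^{-2\mu}(s^2-t)\le\operatorname{Cov}(f,\varphi\mid R)+e^{2\mu}\,\mathrm E(\varphi\mid R).$$

The covariance is nonnegative, and $s\le1-\mathrm E(\varphi\mid R)$. Multiplying by $s$, we obtain

$$s(s^2-t)_+\le C\big[\operatorname{Cov}(f,\varphi\mid R)+\operatorname{Var}(\varphi\mid R)\big].\tag{3.2}$$

*Step 3. Averaging.* Put $\rho=\Pr(\mathcal E\mid R)\ge s$ and $\tau=\theta\delta'^4/4$. For large $n$ we have $\tau^2\ge2t$, and then

$$s\le2\rho(1-\rho)+2\tau\rho+2\tau^{-2}s(s^2-t)_+.\tag{3.3}$$

Indeed, the first term suffices if $\rho\le1/2$, the second if $\rho>1/2$ and $s\le\tau$, and the third if $s>\tau$.

Insert (3.2) in (3.3), take expectations, sum over $(x,y,u,w)$, and divide by $n^4$. On $\mathcal E_{ab}$ at least $(\delta'n)^2(\delta'n-1)^2$ quadruples satisfy the event defining $s$. So the left side is at least $\frac12\delta'^4\Pr(\mathcal E_{ab})$.

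Each pair belongs to $J$ for at most $4n$ choices of $(x,y)$. By Lemmas 2.4(3) and 3.1, the terms $\rho(1-\rho)$ and $\operatorname{Var}(\varphi\mid R)$ contribute at most $C_\theta I(\Psi)/n$. The term $2\tau\rho$ contributes at most $2\tau\Pr(\mathcal E)$. This settles the case $a=b$, in which the covariance vanishes.

*Step 4. The covariance.* Let $a\neq b$. Both $\mathrm E(f\mid R)$ and $\mathrm E(\varphi\mid R)$ are increasing, so $\mathrm E\operatorname{Cov}(f,\varphi\mid R)\le\operatorname{Cov}(f,\varphi)$. Quadruples with repeated objects add only nonnegative covariances. The remaining contribution is therefore at most $C_\theta\operatorname{Cov}(f_af_b,\Phi)$, where

$$f_a=\frac1n\sum_{x\in V_a}\min(L_x,M),\qquad f_b=\frac1n\sum_{y\in V_b}\min(L_y,M).$$

Each of these has mean at most $1$ and is a sum of independent terms in $[0,n^{-\varepsilon/2}]$. So each has variance at most $n^{-\varepsilon/2}$, and exceeds $2$ with probability at most $\exp(-n^{\varepsilon/2}/3)$. Since $f_af_b\le n^2$, replacing it by $\hat f=\min(f_a,2)\min(f_b,2)$ changes the covariance by less than $n^{-2}$.

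We have $\operatorname{Var}\hat f\le Cn^{-\varepsilon/2}$, whence $\operatorname{Cov}(\hat f,\Phi)\le Cn^{-\varepsilon/4}$. Moreover, adding an edge multiplies at most one $L_x$ and one $L_y$ by $e^\mu$. This changes each truncated value by at most $\mu M$, so $|\partial_e\hat f|\le4\mu n^{-\varepsilon/2}$. Lemma 2.4(2) now gives $\operatorname{Cov}(\hat f,\Phi)\le4\mu n^{-\varepsilon/2}I(\Psi)$. ∎

Let $\bar I(h)$ be the average of $I(\Psi)$ over $\sigma$. Lemma 2.4(1), and the Cauchy–Schwarz inequality applied to $I(\Psi)=\operatorname{Cov}(\sum_eA_e,\Psi)$, show that

$$\int_{-\infty}^\infty\bar I(h)\,dh\le C,\qquad\bar I(h)\le Cn\sqrt v.\tag{3.4}$$

Now sum Lemma 3.2 over $a,b$ with $\theta=1/(2r^2)$, and average over $\sigma$. Whenever $D(h)\le(1-\varepsilon)\log n$, we get

$$\Pr(\mathcal E_h)\le C\Big(\bar I(h)/n+\min\{\mu n^{-\varepsilon/2}\bar I(h),\,n^{-\varepsilon/4}\}+n^{-2}\Big).\tag{3.5}$$

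Together with (3.4), this proves our first theorem.

**Theorem 3.3** *For every admissible method and every level with $D(h)\le(1-\varepsilon)\log n$,*

$$\Pr(\mathcal E_h)\le C\big(\sqrt{p(1-p)}+n^{-\varepsilon/4}\big).$$

**Remark 3.4** Three special cases are worth recording. In each, every rule has at most one large block with probability tending to 1.

(1) The Erdős–Rényi graph with $p\to0$. This covers every monotone, label free way of partitioning a graph into "components", even at its own critical point.

(2) The block model with $p=a/n$ and $q=b/n$, for any constants $a>b>0$. By contrast, for $r=2$ and $(a-b)^2>2(a+b)$, unrestricted algorithms find a partition correlated with the classes [16].

(3) The block model with $p=a\log n/n$ and $q=b\log n/n$, where $a>b>0$, provided $a\log(a/b)-a+b<r$. Theorem 5.4 will show that $r$ cannot be increased.

# 4 Chaining Through Ambiguous Objects

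When $\mu$ is small there is a second obstruction, which operates even in the absence of bridges. Here is the idea. About a fraction $e^{-D/4}$ of the objects look halfway between two classes. The membership of an ordinary object rests on a relative surplus of only about $\mu$ among its neighbors. If $e^{-D/4}$ is much larger than $\mu$, then reassigning its ambiguous neighbors can reverse that surplus.

In the next two lemmas we assume that

$$n^{-1/2}\le\mu\le n^{-1/4},\qquad\tfrac12\log n\le D(h)\le4(1-\varepsilon)\log(1/\mu).\tag{4.1}$$

**Lemma 4.1** *Let $J_1,J_2$ be disjoint sets of pairs whose sizes are within $2n^{2/3}$ of $m$. Let $\Pr_1,\Pr_2$ be product measures that agree outside $J_1\cup J_2$. Suppose that $\Pr_1$ uses $p$ on $J_1$ and $q$ on $J_2$, while $\Pr_2$ does the reverse. Then for every increasing $\psi$,*

$$|\mathrm E_1\psi-\mathrm E_2\psi|\le\mu^{\varepsilon/2}\sum_{e\in J_1\cup J_2}\big(I^1_e(\psi)+I^2_e(\psi)\big),$$

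*where superscripts indicate the measure.*

**Proof:** Let $N$ count the edges present in $J_1$. Put $k=|J_1|\,\ell(h-\mu/2)$, $f_1=(k-N)_+$ and $f_2=(N-k)_+$. Reweight $\Pr_i$ by the density $f_i/\mathrm E_if_i$.

Under the first new measure $N<k$, and under the second $N>k$. Under both, the edges in $J_1$ form a uniform $N$-subset once $N$ is given. The other edges remain independent, and none is more likely under the first measure than under the second. So the second measure dominates the first, and

$$\mathrm E_1(f_1\psi)/\mathrm E_1f_1\le\mathrm E_2(f_2\psi)/\mathrm E_2f_2.$$

Since $|\partial_ef_i|\le1$, Lemma 2.4(2) gives

$$\mathrm E_1\psi-\mathrm E_2\psi\le\sum_{i=1}^2\frac1{\mathrm E_if_i}\sum_{e\in J_1}I_e^i(\psi).$$

We claim that $\mathrm E_if_i\ge\mu^{-\varepsilon/2}$. Let $\eta=\varepsilon/16$, and temporarily give the pairs in $J_1$ probability $\ell(h-(\frac12+\eta)\mu)$. By (2.1), $k-N$ then has mean $(2+o(1))\eta D/\mu$ and standard deviation $O(\sqrt D/\mu)$. Since $D\to\infty$, we have $f_1\ge1/\mu$ with probability $1-o(1)$.

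Under this measure, its log likelihood ratio to $\Pr_1$ has mean $(1+o(1))(\frac12+\eta)^2D$ and variance $O(D)$. Hence the ratio is at most $e^{(1/4+2\eta)D}$ with probability $1-o(1)$. It follows that

$$\Pr{}_1(f_1\ge1/\mu)\ge\tfrac12e^{-(1/4+2\eta)D}\ge\tfrac12\mu^{(1+\varepsilon/2)(1-\varepsilon)}\ge\mu^{1-\varepsilon/2}.$$

This proves the claim for $f_1$. For $f_2$, use $\ell(h-(\frac12-\eta)\mu)$ instead. Interchanging the indices 1 and 2 bounds $\mathrm E_2\psi-\mathrm E_1\psi$. ∎

We measure how much the blocks reveal about the classes by

$$Q=\frac1{n^2}\sum_{X\in\gamma(G_h)}\sum_{a=1}^r\Big(|X\cap V_a|-\frac{|X|}r\Big)^2=\frac1{n^2}\sum_{x\sim u}\Big(\mathbf 1[\sigma_x=\sigma_u]-\frac1r\Big),$$

where the last sum is over ordered pairs.

**Lemma 4.2** *Let $H$ be the set of levels with $|h|\le4\log n$ that satisfy* (4.1). *Then $\int_H\mathrm EQ\,dh\le C\mu n^{-\varepsilon/8}$.*

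**Proof:** Fix distinct $x,u$, and let $\varphi=\mathbf 1[x\sim u]$. Let $\alpha_{\rm in}$ and $\alpha_{\rm out}$ be its expectations given $\sigma_x=\sigma_u$ and given $\sigma_x\ne\sigma_u$. By label freedom,

$$\mathrm EQ\le\frac1n+\Big(1-\frac1n\Big)\frac{r-1}{r^2}(\alpha_{\rm in}-\alpha_{\rm out}).\tag{4.2}$$

We move $x$ gradually from class 2 to class 1. Let $\sigma_u=1$, and give the objects $z\ne x,u$ independent uniform labels. Pairs not containing $x$ have their usual probabilities, and $xu$ has probability $q$. For $0\le t\le1$, the pair $xz$ has probability

$$\ell(h-\mu+t\mu)\ \text{ if }\sigma_z=1,\qquad\ell(h-t\mu)\ \text{ if }\sigma_z=2,\qquad q\ \text{ otherwise.}$$

Let $\alpha(t,h)=\mathrm E\varphi$ in this model, so that $\alpha(0,h)=\alpha_{\rm out}$. Influences will be computed given the labels. Differentiating,

$$\frac{\partial\alpha}{\partial h}=\mathrm E\,I(\varphi),\qquad\frac{\partial\alpha}{\partial t}=\frac\mu r\sum_{z\ne x,u}\mathrm E\big[I^1_{xz}(\varphi)-I^2_{xz}(\varphi)\big].\tag{4.3}$$

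Here the superscript $i$ means that $\sigma_z=i$, and the last expectation is over the other labels.

Fix $z$ and the other labels. Let $\varphi^+$ and $\varphi^-$ be $\varphi$ with $xz$ forced to be present and absent. Let $v_i$ be the variance of $A_{xz}$ when $\sigma_z=i$, so that $v_1/v_2=1+O(\mu)$. Then

$$I^1_{xz}(\varphi)-I^2_{xz}(\varphi)=v_1(\mathrm E_1-\mathrm E_2)(\varphi^+-\varphi^-)+(v_1/v_2-1)I^2_{xz}(\varphi).$$

The increasing functions $\varphi^\pm$ do not involve $xz$. We apply Lemma 4.1 to each, taking for $J_i$ the pairs that join $z$ to objects of label $i$ other than $x$. The size condition fails with probability at most $Ce^{-n^{1/3}}$. For $e\ne xz$, conditioning on $A_{xz}$ shows that

$$I^i_e(\varphi)\ge v_i\big(I_e^i(\varphi^+)+I_e^i(\varphi^-)\big).$$

So whenever the size condition holds,

$$I^1_{xz}(\varphi)-I^2_{xz}(\varphi)\le C\mu^{\varepsilon/2}\sum_{e\ni z}\big(I_e^1(\varphi)+I_e^2(\varphi)\big).$$

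When it fails, the left side is at most 1. Summing over $z$ counts each pair at most twice, so (4.3) yields

$$\frac{\partial\alpha}{\partial t}\le C\mu^{1+\varepsilon/2}\,\frac{\partial\alpha}{\partial h}+n^{-2}\qquad(h\in H).$$

For each $t$, the function $\alpha$ increases with $h$ and lies in $[0,1]$. Integrating over $H$ and then over $t$ gives

$$\int_H\big(\alpha(1,h)-\alpha_{\rm out}\big)\,dh\le C\mu^{1+\varepsilon/2}+8n^{-2}\log n.\tag{4.4}$$

It remains to raise the probability of $xu$ from $q$ to $p$. In the original model let $B=A-\mathrm E(A\mid\sigma)$. Then

$$\alpha_{\rm in}-\alpha(1,h)=\frac gv\,\mathrm E(B_{xu}\varphi\mid\sigma_x=\sigma_u).$$

The sum of $B_{xu}$ over ordered pairs with $x\sim u$ and $\sigma_x=\sigma_u$ equals $\sum_S\mathbf 1_S^{\mathsf T}B\mathbf 1_S$, where $S$ runs over the intersections of blocks with classes. This sum is at most $n\|B\|$. Lemma 2.5(1) with $k=n$ gives $\mathrm E\|B\|\le C\sqrt n$. Averaging over $x,u$, we conclude that

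$$\alpha_{\rm in}-\alpha(1,h)\le C\mu n^{-1/2}.$$

Combine this with (4.2) and (4.4). Since $H$ has length at most $8\log n$ and $n^{-1/2}\le\mu\le n^{-1/4}$, the lemma follows. ∎

We can now combine the two causes of chaining.

**Theorem 4.3** *For every admissible method, the set of split levels $h$ with $D(h)\le(1-\varepsilon)D^*$ has expected Lebesgue measure at most*

$$C\big(1/n+\mu n^{-\varepsilon/8}\big).$$

**Proof:** We must integrate $\Pr(\mathcal E_h)$ over these levels. The graph $G_h$ is empty or complete except with probability $Cn^2e^{-|h|}$. For those two graphs, label freedom forces the partition to be discrete or to have one block. So the levels with $|h|>4\log n$ contribute $O(n^{-2})$.

Among the other levels, those with $D(h)\le(1-\varepsilon)\log n$ contribute at most $C(1/n+\mu n^{-\varepsilon/2})$, by (3.4) and (3.5).

If any levels remain, then $D^*>\log n$, so $\mu<n^{-1/4}$. At these levels $\frac12\log n\le D\le Cn\mu^2$, and therefore (4.1) holds. If $Q<\delta'^2$, every large block has at least $\delta n/r-\delta'n=\delta'n$ members in $V_1$. Hence $\mathcal E\subseteq\{Q\ge\delta'^2\}\cup\mathcal E_{11}$. Markov's inequality and Lemma 3.2, with $a=b=1$ and $\theta=1/2$, give

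$$\Pr(\mathcal E_h)\le C\big(\mathrm EQ+\bar I(h)/n+n^{-2}\big).$$

Now integrate, using Lemma 4.2 and (3.4). ∎

**Remark 4.4** One cannot exclude split levels altogether. A rule may be discrete on graphs with fewer than $k$ edges, have one block on graphs with more, and do anything label free on graphs with exactly $k$ edges. Thus any such clustering can be displayed between two consecutive values of $d$. This is why the theorem measures how long large clusters coexist.

# 5 Methods That Do Not Chain

Suppose now that $h\le0$, which means $p\le1/2$, and that $D(h)\ge(1+\varepsilon)D^*$. Put $\Delta=mg$ and $\nu=\sqrt n(\log n)^{1/4}$. By (2.1) and $D\ge\log n$,

$$\Delta\asymp np\mu\asymp D/\mu\ge c\log n,\qquad np\ge c\log n,\qquad\sqrt{np}+p\nu=o(\Delta).\tag{5.1}$$

Let $\eta>0$ be a sufficiently small constant, and put

$$k_0=m(p+q)/2,\qquad k_1=mp-\eta\Delta.$$

We write $\deg(x,S)$ for the number of neighbors of $x$ in $S$.

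**Definition 5.1** A *nucleus* of a graph is a nonempty set $S$ with $|S|\le m+\nu$ whose induced subgraph has minimum degree at least $k_0$ and average degree at least $k_1$. Its *halo* is $\{x\in P:\deg(x,S)\ge k_1\}$. Let $\gamma(G)$ be the finest partition in which each halo is contained in a block.

Minimum degree conditions on clusters go back at least to Ling [14]; here the bound on $|S|$ is essential. Adding edges preserves nuclei and enlarges their halos. The complete graph has $P$ as a halo. Thus $\gamma$ is a rule, and it defines an admissible method by Lemma 2.2.

Condition on a $\sigma$ whose class sizes are all within $\nu$ of $m$, an event of probability $1-o(1)$. By thresholding the same variables $\xi_{xy}$, form a graph $G^+$ with edge probabilities $p^+=p+\eta g$ and $q^+=q+\eta g$. By (2.1), with $\eta'=\eta e^{-2\mu_0}$,

$$G_h\subseteq G_{h'}\subseteq G^+\qquad(h\le h'\le h+\eta'\mu).\tag{5.2}$$

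Let $Y$ be the set of objects that have fewer than $k_0+6\eta\Delta$ neighbors in their own class in $G_h$, or more than $k_0-6\eta\Delta$ neighbors in some other class in $G^+$.

**Lemma 5.2** *With probability $1-o(1)$, all of the following hold.*

(a) *$|Y|=o(n)$, and in $G^+$ every object has at most $\eta\Delta/2$ neighbors in $Y$.*

(b) *In $G_h$, all but $o(n)$ objects have at least $mp-\eta\Delta/4$ neighbors in their own class.*

(c) *The centered adjacency matrix $B$ of $G^+$ has $\|B\|=o(\Delta)$.*

(d) *In $G^+$, every object has fewer than $mp-2\eta\Delta$ neighbors in each class other than its own.*

**Proof:** By (5.1), membership in $Y$ requires a binomial frequency to deviate from its mean by at least $(\frac12-8\eta)g$. This remains true if we condition on any one $\xi_{xy}$. By the Chernoff bound and (2.1), the conditional probability of membership is at most

$$\beta=r\exp\big(-(1-o(1))e^{-2\mu}(\tfrac12-8\eta)^2D\big).$$

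We claim that $\beta=o(\mu)$. The quantity $\log(r/\beta)$ tends to infinity. If $\eta$ is small and $\mu$ is below a small constant, it is also at least $(1+\varepsilon/2)\log(1/\mu)$, because $D\ge4(1+\varepsilon)\log(1/\mu)$. These two facts give the claim for such $\mu$. For larger $\mu$ the first fact is enough.

Markov's inequality gives $|Y|=o(n)$. Now fix $x$, and for each $z\ne x$ consider the indicator that $z\in Y$ and $xz\in G^+$. It uses only the variables at $z$, so Lemma 2.5(2) applies. The sum has mean at most $np^+\beta=o(\Delta)$. It therefore reaches $\eta\Delta/2$ with probability $o(1/n)$, since $\Delta\ge c\log n$. This proves (a).

Part (b) follows from (5.1) by the inequalities of Chebyshev and Markov. Part (c) follows from (5.1) and Lemma 2.5(1).

For (d), the Chernoff exponent for a given object and class is at least

$$(1-o(1))\,mK(p-3\eta g,\,q+\eta g)\ge(1-C\eta)D\ge(1+\varepsilon/2)\log n.$$

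Here we used the bound on the derivatives of $K$ and took $\eta$ small. A union bound completes the proof. ∎

**Lemma 5.3** *Assume* (a), (b) *and* (c).

(1) *Each $V_a\setminus Y$ is a nucleus of $G_h$, and its halo contains all but $o(n)$ members of $V_a$.*

(2) *Every nucleus of $G^+$ is contained in $V_b\cup Y$ for some $b$.*

**Proof:** By (a) and the definition of $Y$, every member of $V_a\setminus Y$ has at least $k_0\ge k_1-\Delta$ neighbors in that set. By (a) and (b), all but $o(n)$ have at least $k_1+\eta\Delta/4$. This proves (1).

Let $S$ be a nucleus of $G^+$, and let $V_b$ be the class that contains the most members of $S$. The average degree condition gives

$$k_1\le q^+|S|+g|S\cap V_b|+\|B\|.$$

Hence $|S\cap V_b|\ge(1-3\eta)m$, and $T=S\setminus(V_b\cup Y)$ has at most $4\eta m$ members.

Suppose $T$ is nonempty. Since $|S|\le|V_b|+2\nu$, there is a set $T'\subseteq V_b\setminus S$ with $|T|-2\nu\le|T'|\le|T|$. For $x\in T$,

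$$k_0\le\deg(x,S)\le\deg(x,V_b)-\deg(x,T')+\deg(x,Y)+\deg(x,T).$$

As $x\notin V_b\cup Y$, it follows that $\deg(x,T)-\deg(x,T')\ge5\eta\Delta$. Averaging over $x\in T$, we get

$$5\eta\Delta\le p^+|T|-q^+|T'|+\sqrt2\,\|B\|\le g|T|+2\nu q^++\sqrt2\,\|B\|\le4\eta\Delta+o(\Delta).$$

This is a contradiction. ∎

**Theorem 5.4** *Let $h\le0$ and $D(h)\ge(1+\varepsilon)D^*$. There is an admissible method, depending on the parameters and on $h$, for which the following holds with probability $1-o(1)$. At every level in $[h,h+c\mu]$, each block lies inside a class, and each class contains a block that omits only $o(n)$ of its members.*

**Proof:** Use Definition 5.1. Let $S\subseteq V_b\cup Y$ be a nucleus of $G^+$, and let $x\notin V_b$. By (a) and (d), $\deg(x,S)<k_1$. So every halo in $G^+$ lies inside a class, and hence so does every block of $\gamma(G^+)$. By Lemma 5.3(1), $\gamma(G_h)$ has the required large blocks. Now apply (5.2) and monotonicity. ∎

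**Corollary 5.5** *Let $\delta<1/r$, and let $\Lambda$ be the total length of all split levels.*

(1) *If $n\mu^2\le(1-\varepsilon)16r\log n$, then $\mathrm E\Lambda\le C(1/n+\mu n^{-\varepsilon/16})$ for every admissible method.*

(2) *If $n\mu^2\ge(1+\varepsilon)16r\log n$, then some admissible method recovers the classes as in Theorem* 5.4, *and has $\Lambda\ge c\mu$ with probability $1-o(1)$.*

**Proof:** In case (1), $\mu\to0$ and $D^*\ge(2-o(1))\log n$. By (2.1), every level has $D(h)\le m\mu^2e^\mu/8\le(1-\varepsilon/2)D^*$. In case (2), $D^*\le2\log n$ and $D(0)\ge m\mu^2e^{-\mu}/8\ge(1+\varepsilon/2)D^*$. Apply Theorems 4.3 and 5.4 with $\varepsilon/2$. ∎

The same ideas tell us when the classes can be recovered without error. Let $\mu>0$, define $p_0\in(q,p)$ by $K(p_0,p)=K(p_0,q)$, and put $D_0=mK(p_0,p)$. By (2.1), $p-p_0\asymp p_0-q\asymp g$ and $D_0\asymp D$. This Chernoff exponent also occurs in the recovery of a single hidden community [7]. Call a level *exact* if its blocks are precisely the classes.

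**Theorem 5.6** (1) *If $D_0\le(1-\varepsilon)\log n$, then for every admissible method the level $h$ is exact with probability at most $\frac12+o(1)$.*

(2) *If $h\le0$ and $D_0\ge(1+\varepsilon)\log n$, then for some admissible method all levels in $[h,h+c\mu]$ are exact with probability $1-o(1)$.*

**Proof:** (1) Fix $x$. For $a=1,2$, let $\Pr_a$ be the model in which $\sigma_x=a$ and the pairs joining $x$ to $V_1$ have probability $p_0$. Let $L_x$ be the likelihood ratio of this change of edge probabilities, and let $M=n^{1-\varepsilon/2}$. By label freedom,

$$\Pr{}_a(\text{exact})\ge\mathrm E(f\,\mathbf 1_{\rm exact}),\qquad f=\frac1m\sum_{x\in V_a}\min(L_x,M).$$

Condition on a balanced $\sigma$. Under the changed probabilities, $\log L_x$ has mean $(1+o(1))D_0$ and variance $O(D_0)$. As in Step 2 of Lemma 3.2, it follows that $\mathrm Ef=1+o(1)$. Each term $\min(L_x,M)$ has variance at most $M$. Two terms share at most one pair, so their covariance is at most $Cv\mu^2=o(1)$. Thus $\mathrm E|f-1|=o(1)$, and

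$$\Pr{}_a(\text{exact})\ge\Pr(\text{exact})-o(1).$$

Couple the two models so that the other labels agree and the first graph is contained in the second. If the first is exact, then $x$ shares a block with the rest of $V_1$, which is nonempty with probability $1-o(1)$. The same then holds in the second, which is therefore not exact. Hence $2\Pr(\text{exact})\le1+o(1)$.

(2) In Definition 5.1 take $k_0=mp_0$, and use the nuclei themselves in place of their halos. This is again a rule. Since $D\ge D_0$, (5.1) still holds, and so do (b) and (c). The Chernoff exponents for membership in $Y$ are now at least $(1-C\eta)D_0$. So for small $\eta$, the set $Y$ is empty with probability $1-o(1)$, which gives (a).

The proof of Lemma 5.3 applies unchanged. Each class is a nucleus of $G_h$, and every nucleus of $G^+$ lies inside a class. Now use (5.2). ∎

# 6 Continuity versus Order Continuity

Following [11], write $d\precsim d'$ if every strict inequality between two values of $d$ also holds for $d'$. A method is *order continuous* if $d\precsim d'$ implies $F(d)\precsim F(d')$. The next example shows that the logarithmic factor in Corollary 5.5 is the price of (C) and (M) taken together.

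**Example 6.1** Assume only that $n\mu^2\to\infty$. Choose $h$ so that $q+g/r=1/2$; then $g\asymp\mu$. Let $\omega(d)$ be the least absolute difference between the values of $d$ on two different two-element sets.

When $\omega(d)>0$, let $A$ be the adjacency matrix of the smaller half of the pairs. Let $\pi(d)$ be a partition into at most $r$ blocks whose 0–1 equivalence matrix $X$ minimizes

$$\|A-q\mathbf 1\mathbf 1^{\mathsf T}-gX\|.$$

A strict ranking of the pairs has no nontrivial symmetry for $n\ge3$. So ties between minimizers can be broken in a label free way that depends only on the ranking.

The graph used here differs from $G_h$ in $O(n)$ edges, in probability. By Lemma 2.5(1), the matrix $Z$ of the true classes makes the displayed norm $O(\sqrt n)$ in probability. Hence $\|X-Z\|=O(\sqrt n/\mu)$. Since $X-Z$ has rank at most $2r$, it has $O(n/\mu^2)=o(n^2)$ nonzero entries. Thus $\pi(d)$ is correct on almost all pairs.

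We define two label free methods, both equal to $0$ when $\omega(d)=0$.

(1) Let $F_1(d)$ take the second smallest dissimilarity on distinct objects within a block of $\pi(d)$, and the largest dissimilarity between blocks. This method satisfies (M). It is order continuous, because $\omega(d)>0$ and $d\precsim d'$ force $d'$ to rank the pairs as $d$ does.

(2) Let $F_2(d)$ be $0$ within blocks and $\min\{1,n^{10}\omega(d)\}$ between blocks. This method satisfies (C), because $\pi$ is locally constant where $\omega>0$. In our model $\omega(d)\ge n^{-10}$ with probability $1-o(1)$, since the dissimilarities have bounded densities.

With probability $1-o(1)$, both methods display $\pi(d)$ at every level in $[-2,-1]$.

# 7 Conclusion

Continuity is not needed to characterize single linkage [11]. Nevertheless, in the planted model it forces every monotone equivariant, label free method to chain below the threshold $D^*=\log\max\{n,\mu^{-4}\}$. The two terms reflect two causes, bridges and ambiguous neighbors, and for $p\le1/2$ the threshold is sharp. Order continuity escapes this limitation, which gives a statistical reason for the proposal made in [11].

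Two questions remain. The converse has been proved only for $p\le1/2$, although this is enough to determine the threshold for the whole hierarchy. Also, the rule of Definition 5.1 involves a search over subsets, and we do not know whether a rule computable in polynomial time attains the same threshold.
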